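# How Long Must an Episode Be? Optimal Counterfactual Reward Modification with Unknown Hazards

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A streaming recommender that closes its logs after every episode loses the conversions that arrive later. Counterfactual reward modification repairs this loss with importance weights obtained from a parametric hazard model. We ask how long an episode must last when delays are still exponential, but the hazard is an arbitrary unknown function of the user and the item. We determine the minimax regret for every episode length, up to logarithmic factors and a factor $\sqrt M$ in the number of actions. The regret exponent traces a cycloid. Measured in units of the largest mean delay, the episode length needed for square-root regret over $T$ users is $\frac1\pi\ln T$ with conversion labels alone, and $0.2077\ldots\ln T$ with exact conversion timestamps. One counterfactual deadline, which adds a single bit to each record, is as good as exact timestamps if it is placed just before the end of the episode. At any fixed fraction of the episode it is strictly worse. For episodes of fixed length $a$, the regret is $T\exp(-2\sqrt{a\ln T/\pi})$ up to logarithmic factors, although all importance weights are bounded. The optimal rates are attained by explicit signed weights that require no fitting.

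**CCS CONCEPTS:** Information systems → Recommender systems; Theory of computation → Online learning theory.

**KEYWORDS:** delayed feedback; batched bandit; counterfactual deadline; minimax regret

## 1 INTRODUCTION

Streaming recommenders are retrained on short episodes of log data. A user who clicks a coupon today and redeems it next week enters today's training set as a failure. Items with slow conversions therefore look worse than they are.

Zhang et al. [1] model this situation as a batched bandit and propose the algorithm CBDF. It multiplies each observed conversion by an importance weight, the inverse probability of observing it. Delays are taken to be exponential with a log-linear hazard. The hazard is fitted by placing a *counterfactual deadline* inside the episode and checking which conversions precede it. With exact weights bounded by $w_{\max}$, their analysis gives square-root regret for any episode duration.

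Exact weights, however, already contain the answer to an extrapolation problem: how many users convert after the logs close? The log-linear model settles this problem by assumption. If the hazard also depends on an unlogged trait, or on the context in some other way, three questions arise. Can the rewards still be corrected? How long must an episode be? What is the counterfactual deadline worth, and where should it be placed?

In this paper, we keep exponential delays and bounded weights, and drop every other assumption on the hazard. Our algorithm, CBUH (Counterfactual Bandit with Unknown Hazards), never estimates a hazard. It multiplies conversions by a fixed oscillating function of the click time, chosen to be almost unbiased for all admissible hazards at once. We bound its bias and variance (Theorem 4.1) and its regret (Theorem 5.1), and prove matching lower bounds for all algorithms (Theorem 5.2). These results answer the three questions.

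## 2 RELATED WORK

**Learning with Delayed Feedback.** The exponential delay model is due to Chapelle [2]. Yasui et al. [3] introduced the counterfactual deadline for estimating importance weights, and Zhang et al. [1] brought it to batched bandits. The effect of its position has been examined experimentally [1, 3, 4].

**Bandits with Delayed Conversions.** Vernade et al. assume a delay law that is known [5] or shared by all actions [6]. Manegueu et al. [7] allow unknown arm-dependent laws under a tail bound and pay for the unseen tail as a bias. Section 5 shows that a tail bound alone is polynomially weaker in our setting. Gigli and Stella [8] combine Kaplan–Meier estimates with approximate Thompson sampling. Recent bounds for outcome-dependent delays [9, 10] concern protocols in which zero rewards are reported explicitly.

**Extrapolation and Estimation of the Unseen.** Cure rates under insufficient follow-up have been estimated using extreme value theory [11]. For linear functionals of a mixing distribution, the minimax risk is governed by a modulus of continuity [12, 13] and is attained by averaging some function of the observations [13]. That theory suggests that a good reweighting exists, but leaves the modulus and the weights to be found. Rates of the form $\exp(-\Theta(\sqrt{\ln n}))$ also occur in support size estimation [14].

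The closest analytic result is by Brown and Grabovsky [15]. Two completely monotone functions with relative discrepancy $\epsilon$ on $[0,1]$ have worst-case discrepancy $\epsilon^{(2/\pi)\arcsin(1/t)+o(1)}$ at a fixed $t\ge1$. Their exponent is one term of the potential in Lemma A.3. We need the limit $t=\infty$, a hazard floor that grows with the sample size, and noise that depends on what is logged. The cycloid, the thresholds and the effect of the deadline come from these features and, to our knowledge, are new.

## 3 BATCHED BANDIT WITH UNKNOWN HAZARDS

### 3.1 Problem Formulation

**Episodes.** There are $N$ episodes of $B$ users each, and $T=NB$. An episode lasts one unit of time. Each user has a timestamp $c$ within the episode, uniform on $(0,1)$ and independent of everything else.

**Contexts and actions.** The contexts $S_1,\dots,S_T\in\mathbb R^d$ are arbitrary and fixed in advance, with $\|S_i\|_2\le1$ and $d\ge2$. There are $M\ge2$ actions. Before each episode, the learner fixes a policy that maps contexts to distributions over actions.

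**Reward.** Given $(S,A)$, a user independently draws a click indicator $C$, an eventual conversion indicator $V\le C$, and a hazard $H$. For a known $\lambda\in[0,1/2]$,
$$\mathbb E[\lambda C+(1-\lambda)V\mid S,A]=\langle\theta_A,S\rangle,\qquad\|\theta_A\|_2\le\sqrt d .$$

**Delay.** If $V=1$, the delay $\gamma$ is exponential with rate $H$. We assume only that $H\ge a$ for a known $a>0$. In physical units, $a$ is the episode length divided by the largest admissible mean delay.

**Feedback.** Let $Y=\mathbf 1\{V=1,\,c+\gamma\le1\}$ and $Y^\xi=\mathbf 1\{V=1,\,c+\gamma\le\xi\}$. As in [1], conversions after the end of the episode are never recorded. The learner always sees $(S,A,C,c,Y)$.

- With a *counterfactual deadline* $\xi\in[0,1)$, it also sees $Y^\xi$. The case $\xi=0$ means *labels only*.
- With *timestamps*, it also sees $\gamma$ whenever $Y=1$.

**Regret.** The regret is $\mathbb E\sum_{i\le T}\max_A\langle\theta_A-\theta_{A_i},S_i\rangle$. Its minimax values under the two kinds of feedback are $\mathcal R^*_\xi$ and $\mathcal R^*_{\rm ts}$. Clearly $\mathcal R^*_{\rm ts}\le\mathcal R^*_\xi\le\mathcal R^*_0$.

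Throughout, we write
$$n=\frac{T}{Md},\qquad L=\ln n,\qquad\alpha=\frac aL,$$
and assume $n\ge100$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants only.

### 3.2 Problem Analysis

If $H=h$ is determined by $(S,A)$, the importance weight of [1] is
$$w=\frac{\Pr\{V=1\mid S,A\}}{\Pr\{Y=1\mid S,A\}}=\frac{h}{h-1+e^{-h}} .$$
It decreases in $h$, so $H\ge a$ is exactly a condition of the form $w\le w_{\max}$. The difficulty is that $w$ is unknown and may differ for every user.

The cost of not knowing $w$ will be expressed through
$$\psi(x)=\int_0^{\min\{x,1/\pi\}}\sqrt{\frac1{\pi y}-1}\;dy .$$
On $[0,1/\pi]$, the graph of $\psi$ is the cycloid
$$x=\frac{1-\cos\phi}{2\pi},\qquad\psi=\frac{\phi+\sin\phi}{2\pi},\qquad0\le\phi\le\pi .$$
Define the exponents
$$E_0=\psi(\alpha),\qquad E_1=\min\{1/2,\;2\psi(\alpha/4)\}.\tag{1}$$
The first reaches $1/2$ at $\alpha=1/\pi$. The second does so when $\phi+\sin\phi=\pi/2$, that is, at
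$$\alpha_*=\frac2\pi(1-\sin D)=0.2077\ldots,\tag{2}$$
where $D=0.7390\ldots$ is the solution of $D=\cos D$.

## 4 COUNTERFACTUAL BANDIT WITH UNKNOWN HAZARDS

### 4.1 Algorithm Overview

CBUH has a labels-only version, for which we set $E=E_0$, and a late-deadline version, for which we set $E=E_1$.

**Algorithm 1 (CBUH).** Initialize $\hat\theta_A=0$ for all $A$. In each episode:

1. Recommend to the $B$ users with the policy in Eq. (6).
2. Give each record the reward $R^{\rm mod}=\lambda C+(1-\lambda)\widetilde R$, with $\widetilde R$ from Eq. (3) or Eq. (4).
3. Update all $\hat\theta_A$ by Eq. (5).

### 4.2 Counterfactual Reward Modification

Both versions use a signed kernel scaled to have integral one. The appendix shows that the normalizing integrals are positive.

*4.2.1 Labels Only.* Let $k=1+L/\pi$ and $b=\min\{a,L/\pi\}$. For $0<\tau<1$, put
$$\kappa_0(\tau)\propto\tau\sin\Big(k\operatorname{arcosh}\frac1\tau-b\sqrt{1-\tau^2}\Big),\qquad\widetilde R=\kappa_0(1-c)\,Y.\tag{3}$$

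*4.2.2 One Late Deadline.* Let $\xi=1-1/L$, $a_0=\min\{a,\alpha_*L\}$, $k=2L/\pi$ and $b=\xi a_0/2$. For $0<\phi<\pi/2$, put
$$\kappa_1(\phi)\propto e^{b\cos\phi}\cos\Big(2\phi+b\sin\phi-\frac k2\operatorname{artanh}(\sin\phi)\Big).$$
Let $g(u)=\int_0^{\arccos(u/\xi)}\kappa_1(\phi)\,d\phi$ for $0\le u\le\xi$, and $g(u)=1$ for $u<0$. Then set
$$\widetilde R=\frac{g(\xi-c)}{1-\xi}\,(Y-Y^\xi).\tag{4}$$
Only conversions between the deadline and the end of the episode are rewarded. These are rare for early clicks, so they can carry large weights at little cost in variance.

**Theorem 4.1 (Bias and Variance of Reward Modification).** *For either version and every $h\ge a$,*
$$\big|\mathbb E[\widetilde R\mid V=1,H=h]-1\big|\lesssim L^4n^{-E},\qquad\mathbb E[\widetilde R^2\mid V=1,H=h]\lesssim L^6n^{1-2E}.$$

The proof is in Appendix A.1. Since $\widetilde R=0$ when $V=0$, the same bias bound holds for $R^{\rm mod}$ as an estimate of $\langle\theta_A,S\rangle$.

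### 4.3 Model Training and Online Recommendation

*4.3.1 Batch Policy Updating.* We run ridge regression on all completed episodes:
$$\hat\theta_A=\Big(I+\sum_{i:A_i=A}S_iS_i^\top\Big)^{-1}\sum_{i:A_i=A}S_iR_i^{\rm mod}.\tag{5}$$

*4.3.2 Online Recommendation.* Actions are drawn by inverse gap weighting [16, 17], which tolerates a small bias. With $\hat y_A=\langle\hat\theta_A,S\rangle$ and $\Gamma=\sqrt M\,n^E/L^4$, action $A$ has probability
$$p_A=\frac1{\omega+\Gamma(\max_{A'}\hat y_{A'}-\hat y_A)},\tag{6}$$
where $\omega\in[1,M]$ makes the probabilities sum to one.

## 5 DISCUSSIONS

**Regret analysis.** The upper bound allows batch sizes of the order recommended in [1].

**Theorem 5.1 (Regret Bound of CBUH).** *If $B\le\sqrt{T/d}$, the regret of either version of CBUH is $\lesssim\sqrt M\,L^4\,T\,n^{-E}$.*

**Theorem 5.2 (Minimax Lower Bounds).** *The following hold for every $B$, even if $H$ is a deterministic function of $(S,A)$.*

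*(a) $\mathcal R^*_0\gtrsim L^{-10}\,T\,n^{-E_0}$.*

*(b) $\mathcal R^*_{\rm ts}\gtrsim L^{-10}\,T\,n^{-E_1}$.*

*(c) If $\alpha\le1/\pi$, then for every $\xi\in[0,1)$,*
$$\mathcal R^*_\xi\gtrsim L^{-10}\,T\,n^{-2\psi(\alpha/4)+\alpha^2(1-\xi)^2/(8\pi)} .$$

The proofs are in Appendices A.2 and A.3. In the following remarks, $M$ and $d$ are fixed, $B\le\sqrt{T/d}$, and tildes hide powers of $\ln T$.

*Remark 1 (Episode length).* For fixed $\alpha$, the minimax regret is $\widetilde\Theta(T^{1-E_0})$ with labels and $\widetilde\Theta(T^{1-E_1})$ with timestamps. Regret $\widetilde O(\sqrt T)$ is therefore attainable if and only if $\alpha\ge1/\pi$ in the first case, and $\alpha\ge\alpha_*$ in the second.

*Remark 2 (Position of the deadline).* The single bit $Y^\xi$ with $\xi=1-1/L$ attains the rate of exact timestamps. By part (c), any fixed $\xi<1$ loses a power of $T$ for every $\alpha\in(0,\alpha_*]$. By continuity, it also needs an episode constant strictly above $\alpha_*$ for square-root regret.

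*Remark 3 (Bounded weights).* We have $\psi(x)=2\sqrt{x/\pi}+O(x^{3/2})$. For fixed $a$, equivalently fixed $w_{\max}>1$, all the feedback models thus have minimax regret
$$\widetilde\Theta\Big(T\exp\big(-2\sqrt{a\ln T/\pi}\,\big)\Big).$$
Sublinear regret is possible however short the episodes are, but $O(T^{1-\epsilon})$ is impossible for every $\epsilon>0$. The square-root bound of [1] relies on knowing the weights, not merely on their being bounded.

**Comparison with tail assumptions.** Suppose that, in the manner of [7], we assume only $\Pr\{\gamma>t\mid V=1\}\le e^{-at}$. Take conversion probability $1/4$ with delays of rate $a$, and compare it with the same law after deleting all conversions with $\gamma>1$. Both laws satisfy the assumption and produce identical feedback. The argument of Lemma A.2 gives regret $\gtrsim Te^{-a}=Tn^{-\alpha}$. Square-root regret then requires $\alpha\ge1/2$, and episodes of fixed length force linear regret.

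## 6 NUMERICAL COMPARISON

Table 1 evaluates the formulas above; we report no experiments. Relative to a tail assumption, the critical episode length falls by a factor of at least $\pi/2$ with labels, and at least $2.4$ with one late deadline.

**Table 1: The exponent $x$ in the minimax regret $T^{x+o(1)}$.**

| $\alpha$ | $0.05$ | $0.10$ | $\alpha_*$ | $1/\pi$ | $1/2$ |
|---|---|---|---|---|---|
| Tail assumption only (lower bound) | 0.950 | 0.900 | 0.792 | 0.682 | 0.500 |
| Labels only | 0.754 | 0.663 | 0.549 | 0.500 | 0.500 |
| Late deadline or timestamps | 0.749 | 0.648 | 0.500 | 0.500 | 0.500 |

## 7 CONCLUSION

Censored conversion rewards can be corrected without a hazard model. The optimal regret exponent is a cycloid in the episode length, and one late counterfactual deadline does as well as exact timestamps. Three problems remain open: closing the $\sqrt M$ and logarithmic gaps, adapting to an unknown floor $a$, and finding the exact exponent for a fixed deadline $\xi\in(0,1)$.

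## A PROOF OF THEOREMS

For $0<b\le k$, define
$$\Psi(k,b)=\int_0^b\sqrt{k/x-1}\,dx=\pi k\,\psi\Big(\frac b{\pi k}\Big)=\min_{r\ge0}\{k\operatorname{arccot}r+br\}.\tag{7}$$
The minimum is attained at $r=\sqrt{k/b-1}$. With $b=k\sin^2(\phi/2)$, all three expressions equal $k(\phi+\sin\phi)/2$. The function $\Psi$ is increasing in $k$, concave in $b$, and at most $k\pi/2$.

### A.1 Proof of Theorem 4.1

The kernels come from a quenching function in the sense of Carleman's formulas [18]. Let $k\ge2$ and $0<b\le k-1$, as holds in both versions. On $\operatorname{Re}\zeta>0$, put $q(\zeta)=\exp(k(\pi/2-\arctan\zeta))$, so that $|q|\le e^{k\pi/2}$.

Let $F$ be bounded and analytic on this half-plane, and continuous up to its boundary except possibly at $0$. Define
$$\mathcal I[F]=\frac1{2\pi i}\int_{-i}^{i}\zeta\,q(\zeta)\,e^{b\zeta}F(\zeta)\,d\zeta .$$
By Cauchy's theorem, the path may be moved freely in the closed half-plane, with boundary values taken from the right.

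**Lemma A.1.** *(i) If $|e^{b\zeta}F(\zeta)|\le1$ on the half-plane, then $|\mathcal I[F]|\le3k^2$. (ii) $Z:=\mathcal I[1]\ge e^{\Psi(k,b)}/(72k^2)$.*

*Proof.* (i) Integrate from $-i$ to $-ik$, along the semicircle $|\zeta|=k$, and from $ik$ to $i$. On the two segments $|q|=1$. On the semicircle $|q|\le\exp(k\operatorname{artanh}(1/k))\le3$. The path has length at most $(\pi+2)k\le2\pi k$, and $|\zeta|\le k$ on it.

(ii) Let $v(x)=\frac1{2\pi i}\int_{-i}^iq(\zeta)e^{x\zeta}d\zeta$, so that $Z=v'(b)$. Up to normalization, $xv(x)$ is the classical regular Coulomb wave function. Integrating along the imaginary axis gives
$$v(x)=\frac{e^{k\pi/2}}\pi\int_0^1\cos(xy-k\operatorname{artanh}y)\,dy .$$
Since $\int_0^\infty\cos(ks)\operatorname{sech}^2s\,ds=\pi k/(2\sinh(\pi k/2))$, we have $v(0)=k/(1-e^{-\pi k})\ge k$.

Next, $(1+\zeta^2)q'=-kq$, and $(1+\zeta^2)qe^{x\zeta}$ vanishes at $\pm i$. Integrating its derivative yields
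$$xv''+2v'=(k-x)v.\tag{8}$$
Hence $u=xv$ satisfies $u''=r^2u$, where $r(x)=\sqrt{k/x-1}$. It follows that $u$ is positive and convex on $(0,k]$, with $u(x)\ge kx$.

The function $W=u'-ru$ has $W(0+)=v(0)>0$ and $W'=-rW-r'u\ge-rW$. Thus $W>0$ on $(0,k)$, so $u(x)e^{-\Psi(k,x)}$ is increasing. Also $\Psi(k,x)\le2\sqrt{kx}\le2$ for $x\le1/k$. Using $v\ge k$ on $(0,1/k]$, and $u(1/k)\ge1$ for larger $x$, we obtain
$$v(x)\ge e^{\Psi(k,x)-2}/k\qquad(0<x\le k).$$

By Eq. (8), $b^2Z=\int_0^bx(k-x)v(x)\,dx$. On $[b(1-1/k),b]$ we have $x\ge b/2$, $k-x\ge1$ and, by concavity, $\Psi(k,x)\ge\Psi(k,b)-\pi/2$. Therefore $Z\ge e^{\Psi(k,b)-2-\pi/2}/(2k^2)$, and $2e^{2+\pi/2}<72$. □

*Proof of Theorem 4.1.* **Labels only.** Take $F(\zeta)=\exp(-h\sqrt{1+\zeta^2})$ with $h\ge0$. Integrate along $\zeta=iy$, where $q=e^{k\pi/2-ik\operatorname{artanh}y}$. Pairing $y$ with $-y$ and substituting $\tau=\sqrt{1-y^2}$ gives
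$$\mathcal I[F]=\frac{e^{k\pi/2}}\pi\int_0^1\tau\sin\Big(k\operatorname{arcosh}\frac1\tau-b\sqrt{1-\tau^2}\Big)e^{-h\tau}d\tau .$$
The case $h=0$ identifies the normalization of $\kappa_0$. Hence
$$\int_0^1\kappa_0(\tau)e^{-h\tau}d\tau=\mathcal I[F]/Z,\qquad|\kappa_0|\lesssim\sqrt n/Z .$$

The identity $2(\operatorname{Re}\sqrt z)^2=|z|+\operatorname{Re}z$ shows that $\operatorname{Re}\sqrt{1+\zeta^2}\ge\operatorname{Re}\zeta$. So Lemma A.1(i) applies for $h\ge a\ge b$. The conditional mean of $\widetilde R$ is $\int_0^1\kappa_0(\tau)(1-e^{-h\tau})d\tau$, which is within $3k^2/Z$ of one. Finally, $\Psi(k,b)\ge\Psi(L/\pi,b)=LE_0$, so $Z\gtrsim n^{E_0}/L^2$. Both claims follow.

**Late deadline.** Take $F(\zeta)=\exp(-h\xi(\zeta+1/\zeta)/2)$. Integrate along $\zeta=e^{i\phi}$, where
$$q=\sqrt n\,\exp\big(-\tfrac{ik}2\operatorname{artanh}(\sin\phi)\big).$$
Pairing $\phi$ with $-\phi$ gives, as before,
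$$\epsilon_h:=\int_0^{\pi/2}\kappa_1(\phi)e^{-h\xi\cos\phi}d\phi=\frac{\mathcal I[F]}Z,\qquad|\kappa_1(\phi)|\le\frac{\sqrt n}{\pi Z}e^{b\cos\phi}.$$
For $h\ge a$ we have $h\xi/2\ge b$, so $|\epsilon_h|\le3k^2/Z$. By concavity, $\Psi(k,b)\ge\xi\Psi(k,a_0/2)=\xi LE_1\ge LE_1-1/2$. Thus $Z\gtrsim n^{E_1}/L^2$.

Put $\delta=1-\xi$ and $m_h=(1-e^{-h\delta})/(h\delta)\in(0,1)$. Clicks with $c>\xi$ contribute $1-m_h$ to the mean of $\widetilde R$. For a click with $u=\xi-c\ge0$, the event $Y-Y^\xi=1$ has probability $\delta m_hhe^{-hu}$. By Fubini's theorem, the mean is
$$1-m_h+m_h\int_0^\xi g(u)he^{-hu}du=1-m_h\epsilon_h .$$

For the second moment, write $g(u)=1-\int_{\arccos(u/\xi)}^{\pi/2}\kappa_1$. Then $|g(u)|\le1+\sqrt n\,e^{a_0u/2}/(2Z)$, and the second moment is at most
$$\frac1\delta+\frac1{\delta^2}\int_0^\xi g(u)^2e^{-a_0u}du\lesssim L^2\Big(1+\frac n{Z^2}\Big)\lesssim L^6n^{1-2E_1}.\qquad□$$

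### A.2 Proof of Theorem 5.1

We combine the regression argument of [17] with determinant doubling [19].

**Prediction error.** Stack the parameters into $\theta\in\mathbb R^{Md}$ and use features $x_i=e_{A_i}\otimes S_i$. Let $\Phi_j$ be the regularized Gram matrix after episode $j$, and let $\tilde\theta_j=\hat\theta_j-\theta$. Then $\|\tilde\theta_0\|^2_{\Phi_0}\le Md$ and $\ln\det\Phi_N\le Md\ln(1+n)$.

In episode $j$, let $X$ be the feature matrix and let $z$ be the vector of modified rewards minus $X\theta$. Given the past and $X$, the coordinates of $z$ are independent. By Theorem 4.1, their means satisfy $|\bar z_i|\le\varepsilon\lesssim L^4n^{-E}$, and their variances are at most $\sigma^2\lesssim L^6n^{1-2E}$.

Put $G=X\Phi_{j-1}^{-1}X^\top$. Evaluating $\min_w\{\|w-\tilde\theta_{j-1}\|^2_{\Phi_{j-1}}+\|z-Xw\|^2\}$ directly, and again after shifting $w$ by $\tilde\theta_{j-1}$, gives
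$$\|z-X\tilde\theta_{j-1}\|^2_{(I+G)^{-1}}=\|\tilde\theta_{j-1}\|^2_{\Phi_{j-1}}-\|\tilde\theta_j\|^2_{\Phi_j}+\|z\|^2 .$$
Moreover,
$$\operatorname{tr}(I-(I+G)^{-1})\le\ln\det(I+G)=\ln(\det\Phi_j/\det\Phi_{j-1}).$$
Taking expectations and summing over episodes, we get
$$\mathbb E\sum_j\|\bar z-X\tilde\theta_{j-1}\|^2_{(I+G)^{-1}}\le Md+\varepsilon^2T+\sigma^2Md\ln(1+n).\tag{9}$$

Call a user *fresh* if the principal submatrix of $I+G$ on the lower-indexed users of the episode has determinant at most 2. Given the previous episodes, freshness is independent of the user's own action. The fresh users form a prefix $J$ of the episode. Their submatrix of $G$ has norm at most 2, because the norm is at most 1 without the last of them, and that user adds at most 1.

For any vector $s$, taking $y=s_J/3$ shows that
$$\|s\|^2_{(I+G)^{-1}}=\max_y\{2y^\top s-y^\top(I+G)y\}\ge\|s_J\|^2/3 .$$
Let $\Delta_{i,A}$ be the error in the prediction $\hat y_A$ for user $i$. Then Eq. (9) and $|\bar z_i|\le\varepsilon$ imply
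$$\mathbb E\sum_{i\text{ fresh}}\sum_Ap_{i,A}\Delta_{i,A}^2\lesssim TL^8n^{-2E}.\tag{10}$$

**Regret.** Fix a user with best action $*$, and drop the index $i$. The expected regret for this user equals
$$\sum_Ap_A(\hat y_{\max}-\hat y_A)-(\hat y_{\max}-\hat y_*)+\sum_Ap_A\Delta_A-\Delta_* .$$
By Eq. (6), the first two terms sum to $(M-1/p_*)/\Gamma$. Now use $\Delta_A\le1/\Gamma+\Gamma\Delta_A^2/4$ and $-\Delta_*\le1/(\Gamma p_*)+\Gamma p_*\Delta_*^2/4$. The expression is at most
$$\frac{M+1}\Gamma+\frac\Gamma2\sum_Ap_A\Delta_A^2 .$$
By Eq. (10), the fresh users contribute $\lesssim\sqrt ML^4Tn^{-E}$.

An episode containing a user who is not fresh at least doubles $\det\Phi_j$. There are at most $Md\log_2(1+n)$ such episodes, and each costs at most $B$. Since $BMd\le\sqrt M\,Tn^{-1/2}$, the theorem follows. □

### A.3 Proof of Theorem 5.2

Describe a user by the measure $\mu(dh)=\Pr\{V=1,H\in dh\}$ on $[a,\infty)$. The first lemma is the standard bandit reduction [20].

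**Lemma A.2.** *Let $\mu_0,\mu_1$ have masses $0<p_0<p_1\le1/4$. Suppose that, for every $c$, the Kullback–Leibler divergence of the feedback under $\mu_0$ from that under $\mu_1$ is at most $1/(32n)$. Then the minimax regret is at least $T(p_1-p_0)/8$, even for deterministic hazard functions.*

*Proof.* Split the users as evenly as possible into $d-1$ types, with $T_j\le4Mn$ users of type $j$. User $i$ of type $j$ has context $(e_j+(i/T)e_d)/\sqrt2$ and always clicks. For each type, one independently and uniformly chosen action has law $\mu_1$, and the others have law $\mu_0$. The mean rewards are at most $5/8$, so they are linear with $\|\theta_A\|_2\le\sqrt d$.

Fix a type $j$, and let $N_A$ count the plays of $A$ on it. Let $\mathbb E_A$ refer to $A$ being its special action, and $\mathbb E_0$ to all its actions having law $\mu_0$. The chain rule and Pinsker's inequality give
$$\mathbb E_AN_A\le\mathbb E_0N_A+T_j\sqrt{\mathbb E_0N_A/(64n)} .$$
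The average over $A$ is at most $T_j/M+T_j/4\le3T_j/4$. Each other play costs at least $(p_1-p_0)/2$, which proves the bound.

The contexts are distinct. We may therefore draw all hazards $H(S_i,A)$ independently in advance from the normalized measures, without changing the law of the interaction. Some realization has at least the average regret. □

For example, let $\mu_0$ and $\mu_1$ be atoms at $a$ of masses $1/8$ and $1/8+1/(20\sqrt n)$. By data processing, the divergence is at most $\frac{64}7(p_1-p_0)^2\le1/(32n)$. In every feedback model, therefore,
$$\mathcal R^*\ge T/(160\sqrt n).\tag{11}$$

Harder pairs come from Blaschke products. We place their zeros at the quantiles of an equilibrium measure, a standard device in potential theory [21].

**Lemma A.3.** *Let $k>0$ and $0\le s\le k$. There is an analytic function $P=P_{k,s}$ on $\operatorname{Re}z>0$ that is bounded by one, real on the real axis, and positive and increasing on $[1,\infty)$. It satisfies*
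$$|P(t)|\lesssim(1+k)^4e^{-k\pi/2+st}\quad(0<t\le1),\qquad P(t)\ge e^{-U(t)}\quad(t\ge1),$$
*where $U(t)=k\arcsin(1/t)-s(t-\sqrt{t^2-1})$.*

*Proof.* For $0<x<1$, put
$$m(x)=\frac{k-sx^2}{\pi x\sqrt{1-x^2}},\qquad\mathcal G_t(x)=\ln\frac{t+x}{|t-x|}\ge0 .$$
Expand in powers of $1/z$ and use $\int_0^1x^{2j}(1-x^2)^{-1/2}dx=\frac\pi2\binom{2j}j4^{-j}$. This gives
$$\int_0^1\ln\frac{z+x}{z-x}\,m(x)\,dx=k\arcsin\frac1z-s\big(z-\sqrt{z^2-1}\big)$$
for $|z|>1$, and hence off $[-1,1]$ by analytic continuation. Take real parts and let $z$ decrease vertically to $t>0$. By monotone convergence, $\int\mathcal G_tm$ equals $U(t)$ for $t\ge1$, and $k\pi/2-st$ for $t\le1$.

The density $m$ has infinite mass near $0$. Choose $1=x_0>x_1>\cdots$ so that each $I_j=[x_j,x_{j-1}]$ has $m$-mass one, and set
$$P(z)=\prod_{j\ge1}\frac{z-x_j}{z+x_j}.$$
For $t\ge1$, the function $\mathcal G_t$ increases on $(0,1)$, so $\sum_{j\ge1}\mathcal G_t(x_j)\le U(t)$. In particular $\sum x_j<\infty$, so the product converges and has the stated qualitative properties. The same inequality gives $P(t)\ge e^{-U(t)}$.

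Now let $t\in I_i$. By monotonicity on each side of $t$, the integral $\int_{I_j}\mathcal G_tm$ is at most $\mathcal G_t(x_j)$ for $j<i$, and at most $\mathcal G_t(x_{j-1})$ for $j>i$. Hence
$$-\ln|P(t)|\ge k\pi/2-st-\int_{I_i}\mathcal G_tm .$$
By Jensen's inequality,
$$\exp\Big(\frac14\int_{I_i}\mathcal G_tm\Big)\le1+\int_0^1(e^{\mathcal G_t/4}-1)\,m\lesssim1+k .$$
To see the last bound, note that the part $x\le1/2$ is $\lesssim k\int_0^\infty(|\frac{1+y}{1-y}|^{1/4}-1)\frac{dy}y\lesssim k$. The remaining part is $\lesssim k\int_0^1|t-x|^{-1/4}(1-x)^{-1/2}dx\lesssim k$, by Hölder's inequality with exponents $3$ and $3/2$. □

**Lemma A.4.** *Let $a\ge1/L$, $\Lambda\ge1$ and $\beta>0$. Let $P$ have the qualitative properties in Lemma A.3. Suppose that*
$$e^{-at}|P(t)|\le\Lambda n^{-1/2}e^{-a\min\{t,\xi\}/2}\qquad(0<t\le1),\tag{12}$$
*and that $e^{-at_0}P(t_0)\ge\beta$ for some $t_0\ge1$ with $at_0\le L$. Then $\mathcal R^*_\xi\gtrsim T\beta/(\Lambda L^{3/2})$. If Eq. (12) holds with $\xi=1$, the same bound holds for $\mathcal R^*_{\rm ts}$.*

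*Proof.* The function $P(z)/(1+z)$ lies in the Hardy space $H^2$ of the half-plane. By the Paley–Wiener theorem, it is the Laplace transform of a real $\chi\in L^2(0,\infty)$ with $\|\chi\|_2^2\le1/2$. Put $\nu(dh)=\chi(h-a)\,dh/h$ on $[a,\infty)$. Its total variation is at most $(2a)^{-1/2}$ by Cauchy–Schwarz, and
$$f(t):=\int he^{-ht}\nu(dh)=\frac{e^{-at}P(t)}{1+t}.$$

Let $\rho=\sqrt{1-e^{-a}}/(20\Lambda)$. Define $\mu_1$ and $\mu_0$ by adding an atom of mass $1/8$ at $a$ to $\rho\nu^+$ and $\rho\nu^-$, respectively. Both have mass at most $1/4$. Their delay densities differ by $\rho f$, and each is at least $ae^{-at}/8$.

We bound the Kullback–Leibler divergence by the chi-square divergence, for a fixed $c$.

- A deadline reveals which of at most two subintervals of $(0,1-c]$ contains the delay. Each has a left endpoint $u\le\xi$. If its length is $\ell$, its two probabilities differ by at most $\rho\Lambda n^{-1/2}\ell e^{-au/2}$, and each is at least $\ell(1-e^{-a})e^{-au}/8$. The intervals contribute at most $8\rho^2\Lambda^2/(n(1-e^{-a}))$ in total.
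- With timestamps, the observed conversions contribute at most $\int_0^18\rho^2f(t)^2e^{at}a^{-1}dt$. This satisfies the same bound.
- The outcome $Y=0$ contributes at most $4\rho^2\Lambda^2/(3n)$.

The divergence is thus at most $1/(40n)$.

The difference of masses is $\rho\int_0^\infty f$. We have $\int_0^1|f|\le\Lambda n^{-1/2}$. Since $P$ is positive and increasing on $[1,\infty)$,
$$\int_1^\infty f\ge\int_{t_0}^{t_0+1/a}f\ge\frac\beta{e(a+at_0+1)}\ge\frac\beta{e(2L+1)} .$$
If the last quantity is at least $2\Lambda n^{-1/2}$, apply Lemma A.2, noting that $\rho\gtrsim1/(\Lambda\sqrt L)$. Otherwise Eq. (11) already gives the claim. □

*Proof of Theorem 5.2.* It suffices to treat $a\ge1/L$. Indeed, the minimax regret is nonincreasing in $a$, and all three claimed bounds are of order $L^{-10}T$ when $a\le1/L$. By Eq. (11), we may also assume $\alpha\le1/\pi$. Put $k=L/\pi$, so that $e^{-k\pi/2}=n^{-1/2}$ and $a\le k$.

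**(a)** Take $P=P_{k,a}$. Then Eq. (12) holds with $\xi=0$ and $\Lambda\lesssim L^4$. With $r=\sqrt{t^2-1}$,
$$at+U(t)=k\operatorname{arccot}r+ar .$$
By Eq. (7), the minimum over $t\ge1$ is $LE_0$. At the minimizer $t_0$ we have $at_0\le L$, because $U\ge0$. Apply Lemma A.4 with $\beta=n^{-E_0}$.

**(b)** Take $s=a/2$ and $P=P_{k,s}$. Then Eq. (12) holds with $\xi=1$ and $\Lambda\lesssim L^4$. With $r=t+\sqrt{t^2-1}\ge1$,
$$at+U(t)=2k\operatorname{arccot}r+ar/2 .$$
The minimizer $r=\sqrt{4k/a-1}$ exceeds one, and the minimum is $2L\psi(\alpha/4)\le L$. Let $t_0$ be the corresponding point, so that again $at_0\le L$. Lemma A.4 and Eq. (11) give the claim.

**(c)** Keep $s$ and $t_0$ from part (b). Put $\ell=(1+\xi)/2$ and $\eta=\alpha(1-\xi)/2$, and take
$$P(z)=P_{(1-\eta)k,\,(1-\eta)s}(z)\;P_{\eta k,\,\eta s\ell}(z/\ell).$$
For $t\le\ell$, Lemma A.3 gives $e^{-at}|P(t)|\lesssim L^8n^{-1/2}e^{-at/2}$. For $\ell<t\le1$, bound the second factor by one. Since $\eta L=a(\ell-\xi)\le a(t-\xi)$,
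$$e^{-at}|P(t)|\lesssim L^4n^{-1/2}e^{-at/2+\eta L/2}\le L^4n^{-1/2}e^{-a\xi/2}.$$
So Eq. (12) holds with $\Lambda\lesssim L^8$.

Write $U_x(t)=k\arcsin(x/t)-s(t-\sqrt{t^2-x^2})$, so that $U_1=U$. Lemma A.3 gives
$$-\ln P(t_0)\le(1-\eta)U_1(t_0)+\eta U_\ell(t_0).$$
For $\ell\le x\le1$,
$$\partial_xU_x(t_0)=\frac{k-sx}{\sqrt{t_0^2-x^2}}\ge\frac k{2t_0}\ge\frac{\alpha L}{2\pi}.$$
Hence $at_0-\ln P(t_0)$ is smaller than $2L\psi(\alpha/4)$ by at least
$$\eta(1-\ell)\frac{\alpha L}{2\pi}=\frac{\alpha^2(1-\xi)^2L}{8\pi}.$$
Lemma A.4 completes the proof. □
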